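\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the Optimality of Uniform Staggering for\\ Multiple Description Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$ side quantizers of a multiple description scheme are often chosen as equally spaced translates of one uniform quantizer. We ask whether other offsets do better when the index assignment is optimized along with them. We assume high rate, squared error, translated cubic side lattices, periodic assignments and averaging side decoders. We derive a lower bound on the side distortions that holds for all offsets and block lengths. It depends on the central quantizer only through its entropy, measured by a resolution $M\geq1$, and it is explicit in the generating function of $K$-core partitions. Equally spaced offsets attain the bound exactly with nonuniform scalar central cells and, for integer $M$, asymptotically in the block length with cubic central cells. For $M>1$ they are essentially the only offsets that do so. The answer changes when a uniform central quantizer with integer $M$ is labeled one sample at a time. Equal spacing is then optimal if $K=2$ or $M\leq2$, but it is locally optimal if and only if $M$ completes a shell of a translated $A_{K-1}$ lattice. For each $K\geq3$ it is therefore suboptimal at $M=3$ and at almost all $M$. It can even be worse than no staggering.
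\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} lost packets cannot be resent in time, a source can be protected by multiple description coding. The encoder produces $K$ descriptions, and the decoder works with those that arrive. In a multiple description quantizer, an index assignment labels each cell of a fine central quantizer by a $K$-tuple of points taken from $K$ coarse side codebooks.

Such quantizers were introduced by Vaishampayan \cite{V93}. Lattice constructions were given for two descriptions in \cite{VSS} and for $K$ descriptions in \cite{OJH}. For coinciding side lattices, Huang and Wu \cite{HW} found a greedy assignment that is optimal as the sublattice index grows, and also at finite index when $K=2$ and the sublattice is suitable. More flexible side decoders were studied in \cite{GD}.

The side codebooks may also be shifted against one another. The resulting improvement is called a staggering gain; see \cite{FZ,TH05,Meng} for schemes with offset quantizers. Zhang, Klejsa and Kleijn \cite{ZKK} shifted $K$ scalar lattices by successive multiples of $1/K$ of their step. We call this arrangement \emph{uniform staggering}. They showed that, for these offsets, an optimal assignment is obtained from the $M$ shortest vectors of a translated $A_{K-1}$ lattice, where $KM$ is the ratio of the side step to the central step.

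This paper asks whether the offsets themselves are optimal. If every side quantizer rounds to its nearest point and all descriptions are decoded jointly, equal spacing is best because it produces a uniform joint quantizer, as noted in \cite{Goyal}. That argument concerns $M=1$. For larger $M$, the set of useful tuples changes with the offsets, and the high-index formulas of \cite{OJH,HW,ZKK} are too coarse to distinguish one choice from another. We know of no earlier optimization over the offsets and the assignment together.

We give two answers, both in the high-rate model of \cite{ZKK} with averaging side decoders. Theorem~\ref{thm:main} determines the least side distortions over all offsets, block lengths and periodic encoders whose central entropy corresponds to a given $M\geq1$. Uniform staggering achieves all of them at once, for every $K$ and at every finite $M$. For integer $M$, the same values are the infima for the central quantizer of \cite{ZKK} when blocks of samples are labeled jointly. Theorem~\ref{thm:scalar} treats the labeling of one sample at a time, which is the setting of \cite{ZKK}. It determines exactly when uniform staggering is locally optimal. For $K\geq3$, it shows that uniform staggering is globally optimal at $M=1,2$, and can be improved at $M=3$ and at a set of integers $M$ of density one.

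The main tool is an inequality for the theta series of $K$ translates of $A_{K-1}$. It rests on a quantity that does not depend on the offsets, namely the mean logarithm of a product of $K$ shifted theta functions. We borrow three classical ingredients: the lattice description of core partitions \cite{Kly,GKS}, moment inequalities for log-concave sequences \cite{Keilson}, and the expansion of cross-ratios by maps with negative Schwarzian derivative \cite{MS}.

\section{Preliminaries}

Fix $K\geq2$ and a block length $L\geq1$. Logarithms are natural. We scale the side step to $K$, which corresponds to $\zeta=1$ in \cite{ZKK}. The side codebooks are
\[
\mathcal{A}_i=K\Z^L+t_i,\qquad t_i\in\R^L,\quad i=0,\ldots,K-1 .
\]
The $l$th coordinates of $t_0,\ldots,t_{K-1}$ form an \emph{offset vector} $t^{(l)}\in\R^K$. An offset vector $t$ is \emph{uniform} if $\bigcup_i(K\Z+t_i)$ is a translate of $\Z$. The choice in \cite{ZKK} is $t^*_i=i-(K-1)/2$.

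An \emph{encoder} is a measurable map $\alpha:\R^L\to\mathcal{A}_0\times\cdots\times\mathcal{A}_{K-1}$ that is periodic. This means that, for some positive multiple $P$ of $K$, we have $\alpha_i(x+Pu)=\alpha_i(x)+Pu$ for all $i$ and all $u\in\Z^L$. At high rate the source density is locally constant, so we take the source $X$ to be uniform on $[0,P)^L$. All results are exact in this model. The density of the side codebooks is the same for all offsets. For the usual period $P=K$, so is the entropy rate of each description, since every side point then has a preimage of volume $K^L$.

The central cells are the preimages of the tuples. We define the \emph{resolution} $M(\alpha)$ by
\[
\log M(\alpha)=-\frac1L\,\E\log\operatorname{vol}\bigl(\alpha^{-1}(\alpha(X))\bigr).
\]
Identify tuples that differ by a common shift in $P\Z^L$. The probability of a class is the volume of one of its cells divided by $P^L$. Hence
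\begin{equation}\label{eq:entropy}
H\bigl(\alpha(X)\bmod P\bigr)=L\log\bigl(PM(\alpha)\bigr).
\end{equation}
Fixing the resolution thus fixes the joint entropy of the descriptions. If the central cells are cubes of side $1/M$, then the resolution is $M$ and the central distortion is $1/(12M^2)$, as in \cite{ZKK}. For general cells, the resolution does not determine the central distortion.

A decoder that receives $\kappa$ descriptions, $1\leq\kappa<K$, outputs their average. Let $D_{(K,\kappa)}$ be its mean squared error per dimension, averaged over the $\binom K\kappa$ possible subsets. With $Z=\frac1K\sum_i\alpha_i(X)$ denoting the centroid of the tuple, put
\[
W=\frac1L\E\|X-Z\|^2,\qquad J=\frac1L\E\sum_i\|\alpha_i(X)-Z\|^2,\qquad
\omega_\kappa=\frac{K-\kappa}{\kappa(K-1)}\in(0,1].
\]
The decomposition in \cite{HW}, which is the variance formula for sampling without replacement, reads
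\begin{equation}\label{eq:decomp}
D_{(K,\kappa)}=W+\omega_\kappa\frac JK=(1-\omega_\kappa)W+\omega_\kappa D_{(K,1)} .
\end{equation}
A common translation of the source and the codebooks changes none of these quantities. Unless stated otherwise, we therefore assume that each offset vector has sum zero. Then $Z\in\Z^L$, and so
\begin{equation}\label{eq:W}
W\geq\tfrac1{12}.
\end{equation}

We use Gibbs' inequality in the following form. For a probability sequence $w$ and a positive summable sequence $u$,
\begin{equation}\label{eq:gibbs}
\sum_j w_j\log\frac{u_j}{w_j}\leq\log\sum_j u_j ,
\end{equation}
with equality if and only if $w$ is proportional to $u$.

\section{Offsets and Index Assignment}

We begin with the tuples that a given offset vector makes available. Next we compare their theta series with the series for uniform staggering. This yields the optimal side distortions. The last subsection treats scalar labeling of a uniform central quantizer.

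\subsection{Setup of the Translated Lattices}

Consider one coordinate, with offset vector $t$. The tuples with centroid $z\in\Z$ are the vectors $z\mathbf1+y$, where $\mathbf 1=(1,\ldots,1)$ and $y$ ranges over
\[
\Y_z(t)=\Bigl\{y\in\R^K:\ \sum_i y_i=0,\quad y_i\in K\Z+t_i-z\ \text{ for all } i\Bigr\}.
\]
This set is a translate of $KA_{K-1}$, where $A_{K-1}=\{x\in\Z^K:\sum_i x_i=0\}$. It depends only on $z$ modulo $K$, and the $K$ sets are disjoint. The tuple contributes $\|y\|^2$ to $J$.

Write $\Y_z^*=\Y_z(t^*)$. A cyclic shift of the components maps $\Y^*_z$ onto $\Y^*_{z+1}$. Define the \emph{size} $n(y)$ of a vector in these sets by
\begin{equation}\label{eq:size}
\frac{\|y\|^2}K=\frac{K^2-1}{12}+2n(y).
\end{equation}
For $y=Kx+t^*\in\Y_0^*$ this gives $n(y)=\frac K2\|x\|^2+\sum_i ix_i$.

A partition is a \emph{$K$-core} if none of its hook lengths is divisible by $K$. By \cite{GKS} (see also \cite{Kly}), the vectors $x\in A_{K-1}$ are in bijection with the $K$-cores, the core corresponding to $x$ is a partition of $\frac K2\|x\|^2+\sum_i ix_i$, and
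\[
C_K(q):=\sum_{y\in\Y^*_0}q^{n(y)}=\sum_{n\geq0}c_K(n)q^n=\prod_{m\geq1}\frac{(1-q^{Km})^K}{1-q^m}.
\]
Here $c_K(n)$ is the number of $K$-cores of $n$. Up to normalization, this known identity evaluates the theta series used in \cite{ZKK} for every $K$.

For $0<q<1$, let $\pi_q(y)=q^{n(y)}/C_K(q)$. This is a probability distribution on each $\Y_z^*$. Its mean size and entropy are
\[
\bar n(q)=\sum_{m\geq1}\Bigl(\frac{mq^m}{1-q^m}-\frac{K^2mq^{Km}}{1-q^{Km}}\Bigr),\qquad
H(\pi_q)=\log C_K(q)+\bar n(q)\log\frac1q .
\]
The entropy has derivative $\bar n'(q)\log(1/q)$, which is positive because $q\bar n'(q)$ is a variance. It tends to $0$ as $q\to0$ and to $\infty$ as $q\to1$. Thus each real $M>1$ determines a unique $q_M$ with $H(\pi_{q_M})=\log M$. Set $\nu_K(M)=\bar n(q_M)$ and $\nu_K(1)=0$, and define
\begin{equation}\label{eq:Dstar}
D^*_{(K,\kappa)}(M)=\frac1{12}+\frac{K-\kappa}{\kappa(K-1)}\Bigl(\frac{K^2-1}{12}+2\nu_K(M)\Bigr).
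\end{equation}

\subsection{Comparison of the Theta Series}

For general offsets, some centroids have more short tuples than others. An encoder can favor those centroids, at the price of a larger $W$. We need an inequality that accounts for both effects.

Write $\avg{\cdot}$ for the mean of a $K$-periodic sequence over one period. Let $p=(p_z)$ be nonnegative and $K$-periodic, with $\avg p=1$. Let $b$ be the $K$-periodic sequence with $\avg b=0$ and $b_z-b_{z-1}=p_z-1$. The thresholds $\tau_z=z+\frac12+b_z$ satisfy $\tau_z-\tau_{z-1}=p_z$. Define $Q_p(x)=z$ for $\tau_{z-1}\leq x<\tau_z$. If a real random variable $X$ is uniform modulo $K$, then
\begin{equation}\label{eq:Qp}
\E\bigl(X-Q_p(X)\bigr)^2=\tfrac13\avg{(\tfrac12+b)^3+(\tfrac12-b)^3}=\tfrac1{12}+\avg{b^2}.
\end{equation}

No other rule with these frequencies has a smaller error. That is, every integer random variable $Z$ with $\Pr(Z\equiv z \bmod K)=p_z/K$ satisfies
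\begin{equation}\label{eq:transport}
\E(X-Z)^2\geq\tfrac1{12}+\avg{b^2}.
\end{equation}
To see this, we use the usual dual potential of optimal transport. Choose a $K$-periodic sequence $\phi$ with $\phi_{z+1}-\phi_z=2b_z$. When $z$ increases by one, $(x-z)^2+\phi_z$ changes by $2(\tau_z-x)$. It is therefore least at $z=Q_p(x)$. Since $\E\phi_Z=\E\phi_{Q_p(X)}$, inequality \eqref{eq:transport} follows from \eqref{eq:Qp}.

Now fix $\gamma>0$ and define
\[
\Theta_z=\sum_{y\in\Y_z(t)}e^{-\gamma\|y\|^2/K},\qquad
\Theta^*=e^{-\gamma(K^2-1)/12}\,C_K(e^{-2\gamma}).
\]
For $t=t^*$, every $\Theta_z$ equals $\Theta^*$. We also need the functions
\[
g(x)=\sum_{z\in\Z}e^{-\gamma(x-z)^2},\qquad
G(x)=\sum_{n\geq0}e^{-\gamma(x-n-1/2)^2},\qquad
S(x)=\frac{G(x)}{G(x)+G(-x)} .
\]
Since $S(x-z-\frac12)=\sum_{j>z}e^{-\gamma(x-j)^2}/g(x)$, we have
\begin{equation}\label{eq:soft}
S(x-z+\tfrac12)-S(x-z-\tfrac12)=e^{-\gamma(x-z)^2}/g(x).
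\end{equation}

\begin{lemma}\label{lem:convex}
$S$ is the distribution function of a symmetric random variable with finite variance. Let $\psi(w)=-w\log w$ and
\[
h(u)=\int_\R\psi\bigl(S(x+u)-S(x)\bigr)\,dx .
\]
Then $h(u)+u\log u$ is finite, continuous and strictly convex on $[0,\infty)$.
\end{lemma}

The proof is given in Appendix~\ref{app:convex}.

\begin{proposition}\label{prop:theta}
For every $\gamma>0$, every offset vector $t$ and every $p$ as above,
\begin{equation}\label{eq:key}
\avg{p\log(\Theta/p)}-\gamma\avg{b^2}\leq\log\Theta^* .
\end{equation}
Equality requires that $p\equiv1$ and that $t$ be uniform.
\end{proposition}

\begin{IEEEproof}
Let $\theta(x)=\sum_{n\in\Z}e^{-\gamma(x-Kn)^2/K}$. Expanding the product below and grouping the tuples by their centroids gives
\[
F_t(x):=\prod_{i=0}^{K-1}\theta(x-t_i)=\sum_{z\in\Z}\Theta_z\,e^{-\gamma(x-z)^2}.
\]
Let $X$ be uniform on $[0,K)$. Since $\theta$ has period $K$, the mean $\E\log F_t(X)=K\,\E\log\theta(X)$ does not depend on $t$.

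Let $U$ be independent of $X$, with distribution function $S$. Put
\[
w_z(x)=\Pr\bigl(Q_p(x-U)=z\bigr)=S(x-\tau_{z-1})-S(x-\tau_z).
\]
By \eqref{eq:gibbs},
\begin{equation}\label{eq:pointwise}
\log F_t(x)\geq\sum_z w_z(x)\log\Theta_z-\gamma\sum_z w_z(x)(x-z)^2+\sum_z\psi(w_z(x)).
\end{equation}
We average the three sums over $x=X$. We have $w_{z+K}(x)=w_z(x-K)$ and $\int_\R w_z=p_z$. Hence the first sum has mean $\avg{p\log\Theta}$, and the third has mean $\avg{h(p)}$.

For the second sum, put $X'=X-U$. Modulo $K$, this variable is uniform and independent of $U$. Thus $X'-Q_p(X')$ is independent of $U$. Since $\E U=0$, equation \eqref{eq:Qp} shows that the second sum has mean
\[
\E\bigl(U+X'-Q_p(X')\bigr)^2=\E U^2+\tfrac1{12}+\avg{b^2}.
\]
Altogether,
\[
\E\log F_t(X)\geq\avg{p\log\Theta}-\gamma\bigl(\E U^2+\tfrac1{12}+\avg{b^2}\bigr)+\avg{h(p)} .
\]
For $t=t^*$ and $p\equiv1$ this is an equality, by \eqref{eq:soft}. The left side is the same in both cases, so
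\[
\avg{p\log\Theta}-\gamma\avg{b^2}+\avg{h(p)}\leq\log\Theta^*+h(1).
\]
Lemma~\ref{lem:convex} and Jensen's inequality give $\avg{h(p)}\geq h(1)-\avg{p\log p}$. This proves \eqref{eq:key}.

Suppose that equality holds. Strict convexity gives $p\equiv1$. Moreover, \eqref{eq:pointwise} is an equality for almost all $x$, so \eqref{eq:soft} forces all $\Theta_z$ to be equal. The entire function $F_t$ then has period $1$. By the Jacobi triple product, the real parts of the complex zeros of $\theta$ form the set $K\Z+K/2$. Hence $\bigcup_i(K\Z+t_i)$ is invariant under translation by $1$. It contains $\Z+t_0$ and consists of at most $K$ cosets of $K\Z$, so it equals $\Z+t_0$.
\end{IEEEproof}

The case $p\equiv1$ states that $\Theta_0\Theta_1\cdots\Theta_{K-1}\leq(\Theta^*)^K$. Thus uniform staggering maximizes the geometric mean of the $K$ theta series, for every $\gamma$.

\subsection{Optimality of Uniform Staggering}

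\begin{theorem}\label{thm:main}
Let $K\geq2$ and let $M\geq1$ be real. In the model of Section II, the following statements hold.
\begin{enumerate}
\item[(a)] For all block lengths and offsets, every encoder of resolution at least $M$ satisfies $D_{(K,\kappa)}\geq D^*_{(K,\kappa)}(M)$ for all $1\leq\kappa<K$.
\item[(b)] For $L=1$ and $t=t^*$, there is an encoder of resolution $M$ that attains all these bounds. Its central cells are intervals, with countably many in each period.
\item[(c)] Let $M$ be an integer, let the central cells be the cubes of side $1/M$ that subdivide the unit cubes centered at $\Z^L$, and use $t^*$ in every coordinate. There are index assignments for which $D_{(K,\kappa)}\to D^*_{(K,\kappa)}(M)$ for all $\kappa$ as $L\to\infty$.
\item[(d)] Let $M>1$. Suppose that a sequence of encoders of resolution at least $M$ has $D_{(K,\kappa)}\to D^*_{(K,\kappa)}(M)$ for some $\kappa$. Then, for each $\varepsilon>0$, the fraction of coordinates whose offset vector is at distance at least $\varepsilon$ from all uniform vectors tends to zero. In particular, equality in (a) requires uniform offsets in every coordinate.
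\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $q\in(0,1)$ and put $\gamma=\frac12\log(1/q)$. Let $\delta(t)$ be the minimum over $p$ of the right side of \eqref{eq:key} minus its left side. The difference is jointly continuous in $t$ and $p$, and $p$ ranges over a compact set. Hence $\delta$ is continuous. By Proposition~\ref{prop:theta}, it is nonnegative, and it is positive whenever $t$ is not uniform.

(a) We may assume that $W$ and $J$ are finite. Write the tuple in coordinate $l$ as $Z_l\mathbf1+Y_l$, and let $p_z=K\Pr(Z_l\equiv z\bmod K)$. Applying \eqref{eq:gibbs} to the conditional laws of $Y_l$ gives
\begin{align*}
H(Z_l\bmod P,\,Y_l)&\leq\log(P/K)+H(Z_l\bmod K)+H(Y_l\mid Z_l\bmod K)\\
&\leq\log P+\avg{p\log(\Theta/p)}+\frac\gamma K\E\|Y_l\|^2\\
&\leq\log P+\log\Theta^*+\gamma\Bigl(\E(X_l-Z_l)^2-\frac1{12}+\frac1K\E\|Y_l\|^2\Bigr)-\delta(t^{(l)}).
\end{align*}
The last step uses \eqref{eq:transport}. The $L$ pairs $(Z_l\bmod P,Y_l)$ determine $\alpha(X)$ modulo $P$. By subadditivity of entropy, \eqref{eq:entropy} and \eqref{eq:decomp},
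\begin{equation}\label{eq:master}
\log M+\frac1L\sum_{l=1}^L\delta(t^{(l)})\leq\log C_K(q)+\frac12\Bigl(D_{(K,1)}-\frac{K^2}{12}\Bigr)\log\frac1q .
\end{equation}
Take $q=q_M$ if $M>1$, and let $q\to0$ if $M=1$. In both cases we obtain
\[
D_{(K,1)}\geq K^2/12+2\nu_K(M)=D^*_{(K,1)}(M).
\]
The other bounds follow from \eqref{eq:decomp} and \eqref{eq:W}.

(b) Let $M>1$. For $z=0,\ldots,K-1$, divide $[z-\frac12,z+\frac12)$ into intervals of lengths $\pi_{q_M}(y)$, $y\in\Y_z^*$. Label each interval by $z\mathbf1+y$, and extend with period $K$. The resolution is $M$, we have $W=1/12$, and the mean size is $\nu_K(M)$. Equations \eqref{eq:decomp} and \eqref{eq:size} now give \eqref{eq:Dstar}. For $M=1$, label the whole interval using the vector of size zero.

(c) For $M=1$, apply (b) in each coordinate. For $M>1$ and $\eta>0$, choose $q'>q_M$ with $\bar n(q')<\nu_K(M)+\eta$. Then $H(\pi_{q'})>\log M$. By the asymptotic equipartition property and the law of large numbers, for large $L$ there are at least $M^L$ sequences in $(\Y^*_0)^L$ with average size at most $\nu_K(M)+2\eta$. Cyclic shifts give the same count in every product $\Y^*_{z_1}\times\cdots\times\Y^*_{z_L}$. Use $M^L$ of the corresponding tuples to label the cells in the unit cube centered at $(z_1,\ldots,z_L)$, with period $K$. The labeling is injective, $W=1/12$, and the mean size is at most $\nu_K(M)+2\eta$.

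(d) By \eqref{eq:decomp}, \eqref{eq:W} and (a), we also have $D_{(K,1)}\to D^*_{(K,1)}(M)$. Then \eqref{eq:master} with $q=q_M$ shows that the average of $\delta(t^{(l)})$ tends to zero. Reducing the offsets modulo $K$ before centering them places all offset vectors in one compact set. This does not change their distances from the set of uniform vectors. Where that distance is at least $\varepsilon$ in the compact set, $\delta$ is bounded below by a positive constant. The claim follows.
\end{IEEEproof}

Central cells of unequal lengths were used earlier by Tian and Hemami \cite{TH04}, for two descriptions and a different objective. Part (c) shows that unequal cells are not needed here if long blocks are allowed.

\subsection{Scalar Labeling of a Uniform Central Quantizer}

We now let $L=1$ and require the central cells to be consecutive intervals of length $1/M$, with $M$ an integer. Let $\Delta_\kappa(t)$ be the infimum of $D_{(K,\kappa)}$ over the position of this grid and over its periodic injective labelings.

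Let $\sigma(t)$ be the sum of $\|y\|^2$ over the $KM$ shortest vectors of $\bigcup_z\Y_z(t)$. A vector $y$ determines its tuple up to a common shift in $K\Z$, so it occurs with probability at most $1/(KM)$. On the other hand, let $B$ contain exactly $M$ vectors from each $\Y_z(t)$. As in \cite{HW,ZKK}, these can label the $M$ cells in $[z-\frac12,z+\frac12)$. Therefore
\begin{equation}\label{eq:scalar}
\frac1{12}+\frac{\omega_\kappa}{K^2M}\,\sigma(t)\ \leq\ \Delta_\kappa(t)\ \leq\ \frac1{12}+\frac{\omega_\kappa}{K^2M}\sum_{y\in B}\|y\|^2 .
\end{equation}
At $t=t^*$ the $K$ sets are congruent, so the bounds meet for the best $B$. This is the optimality theorem of \cite{ZKK}.

We say that $M$ \emph{completes a shell} if $M=c_K(0)+\cdots+c_K(m)$ for some $m$. These are the magic numbers of $\Y_0^*$ in the sense of \cite{ST}. For $K=3$ they begin $1,2,4,6,7,9,10,12$.

\begin{theorem}\label{thm:scalar}
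For scalar labeling of a uniform central quantizer with integer $M$, and for each $1\leq\kappa<K$, the following statements hold.
\begin{enumerate}
\item[(a)] If $M$ completes a shell, then $t^*$ is a strict local minimizer of $\Delta_\kappa$ among offset vectors of sum zero. Otherwise $t^*$ is not a local minimizer.
\item[(b)] If $K\geq3$, then $t^*$ is not a local minimizer for $M=3$, and the set of $M$ for which it is a local minimizer has density zero.
\item[(c)] If $K=2$ or $M\leq2$, then $t^*$ is a global minimizer.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Choose $M$ shortest vectors of $\Y_0^*$, and let $B$ consist of all their cyclic shifts. Then $\sum_{y\in B}y=0$ and $\sum_{y\in B}\|y\|^2=\sigma(t^*)$. If $v\in\R^K$ has sum zero, then $\Y_z(t^*+v)=\Y^*_z+v$.

Suppose that $M$ completes a shell. There is then a gap between the norms of the vectors in $B$ and those of all other vectors. For small $v$, the $KM$ shortest vectors therefore form the set $B+v$. Both bounds in \eqref{eq:scalar} give
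\[
\Delta_\kappa(t^*+v)=\Delta_\kappa(t^*)+\omega_\kappa\|v\|^2/K .
\]

Otherwise $\Y_0^*$ contains $y'\in B$ and $y''\notin B$ of equal norm. Replace $y'$ by $y''$ to obtain $B'$. Then
\[
\sum_{y\in B'}\|y+v\|^2=\sigma(t^*)+2(y''-y')\cdot v+KM\|v\|^2 .
\]
This is less than $\sigma(t^*)$ for $v=\eta(y'-y'')$ and $0<\eta<2/(KM)$. The upper bound in \eqref{eq:scalar} gives $\Delta_\kappa(t^*+v)<\Delta_\kappa(t^*)$.

(b) For $K\geq3$ we have $C_K(q)=1+q+2q^2+\cdots$, so $3$ does not complete a shell. The number of vectors of size at most $m$ has order $m^{(K-1)/2}$. Hence only $O(T^{2/(K-1)})$ integers up to $T$ complete a shell. This settles $K\geq4$. For $K=3$, the components of $y$ are integers, and \eqref{eq:size} reads $3n(y)+1=y_0^2+y_0y_1+y_1^2$. A positive definite integral binary form represents $O(T/\sqrt{\log T})$ integers up to $T$ \cite{Bernays}. Thus only $o(T)$ of the $O(T)$ relevant shells are nonempty.

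(c) For $K=2$, the available vectors are $(u,-u)$ with $u\in\Z+t_0$. The $2M$ shortest correspond to consecutive values of $u$. Their sum of squares is least when these values have mean zero, as they do for $t^*$. The case $M=1$ follows from Theorem~\ref{thm:main}. The case $M=2$ is proved in Appendix~\ref{app:two}.
\end{IEEEproof}

\section{Evaluation of the Offsets}

We first give two scalar examples in which uniform staggering is beaten. We then examine the bound \eqref{eq:Dstar} for large $M$, and the staggering gain for large $K$. All distortions are averages over the subsets of a given size. They can be made equal for all such subsets by time-sharing over permutations of the channels.

\subsection{The Three-description Case}

Let $K=M=3$. Uniform staggering uses squared norms $2,8,14$ for each centroid, so $\sigma(t^*)=72$. Take instead $\mathcal A_0=\mathcal A_1=3\Z$ and $\mathcal A_2=3\Z+1$, which we leave uncentered. Label the three cells around each centroid as follows, and extend with period $3$.
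\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
centroid & tuples & $\|y\|^2$\\\hline
$-2/3$ & $(0,0,-2),\ (-3,0,1),\ (0,-3,1)$ & $8/3,\ 26/3,\ 26/3$\\
$1/3$ & $(0,0,1),\ (3,0,-2),\ (0,3,-2)$ & $2/3,\ 38/3,\ 38/3$\\
$4/3$ & $(3,0,1),\ (0,3,1),\ (0,0,4)$ & $14/3,\ 14/3,\ 32/3$
\end{tabular}
\end{center}
The total is $66$. By \eqref{eq:scalar}, $D_{(3,1)}$ falls from $99/36$ to $91/36$, and $D_{(3,2)}$ falls from $27/36$ to $25/36$. These are gains of $0.37$~dB and $0.33$~dB over the quantizer of \cite{ZKK}, at the same rates and central distortion.

Next let $M=12$, which completes a shell. Uniform staggering uses the sizes $0,1,2,2,4,4,5,6,6,8,9,9$. Since $\|y\|^2=2+6n(y)$, we get $\sigma(t^*)=1080$. Now take $t=0$. From $\Y_0(0)$ choose the origin, the six permutations of $(3,-3,0)$, and five of the six permutations of $\pm(3,3,-6)$. Their squared norms sum to $378$. From $\Y_2(0)$ choose the twelve permutations of $(1,1,-2)$, $(-2,-2,4)$ and $(1,4,-5)$, whose squared norms sum to $342$. From $\Y_1(0)$ choose their negatives. The total is $1062<1080$. The staggering gain is therefore negative here, and the local minimum in Theorem~\ref{thm:scalar}(a) is not global.

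\subsection{The $K$-description Case}

Fix $K$ and let $M\to\infty$, so that $q_M=e^{-2\gamma}\to1$. The lattice $KA_{K-1}$ has covolume $K^{K-1/2}$. Riemann sums show that the mean of $\|y\|^2/K$ under $\pi_{q_M}$ is asymptotic to $(K-1)/(2\gamma)$, and that
\[
\log M=\frac{K-1}2\log\frac{\pi eK}\gamma-\Bigl(K-\frac12\Bigr)\log K+o(1).
\]
Hence
\[
D^*_{(K,\kappa)}(M)\sim\frac{K-\kappa}{2\pi e\,\kappa}\,K^{\frac K{K-1}}M^{\frac2{K-1}} .
\]
This is the leading term of the approximation in \cite{ZKK}, with the normalized second moment of a $(K-1)$-dimensional ball replaced by $1/(2\pi e)$.

With many descriptions, the offsets matter over a wide range of $M$.

\begin{proposition}
Let $\kappa\to\infty$ and $K-\kappa\to\infty$, and let $M$ be an integer with $\log M=o(K)$. Then both $\Delta_\kappa(t^*)$ and $D^*_{(K,\kappa)}(M)$ equal $(1+o(1))\,\omega_\kappa K^2/12$. Every encoder with coinciding side codebooks, of any block length, has $D_{(K,\kappa)}\geq(1-o(1))\,\omega_\kappa K^2/6$.
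\end{proposition}

\begin{IEEEproof}
Note that $\omega_\kappa\leq1/\kappa\to0$ and $\omega_\kappa K^2\geq K-\kappa\to\infty$. Put $a=\lceil\log_2M\rceil=o(K)$. There are $\binom{2a}a\geq M$ partitions that fit in an $a\times a$ box. Their hook lengths are less than $2a$, so they are $K$-cores for large $K$. The $M$ smallest cores thus have size at most $a^2=o(K^2)$. The first claim follows from \eqref{eq:size}, \eqref{eq:scalar}, Theorem~\ref{thm:main}(a) and $\nu_K\geq0$.

For the second claim, consider one coordinate with $t=0$. Let $V$ be the $K$-periodic function equal to $x(K-x)$ on $[0,K]$. Every multiple $\lambda$ of $K$ satisfies $\lambda^2\geq K\lambda$. Hence $\|y\|^2/K\geq V(z)$ for $y\in\Y_z(0)$. The function $V$ is $K$-Lipschitz and has mean $K^2/6$. The distortion in this coordinate is therefore at least
\[
\E\bigl[(X-Z)^2+\omega_\kappa V(X)-\omega_\kappa K|X-Z|\bigr]\geq\frac{\omega_\kappa K^2}6-\frac{\omega_\kappa^2K^2}4 .
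\]
\end{IEEEproof}

In this regime the scalar scheme of \cite{ZKK} is asymptotically optimal over all offsets and block lengths, and its limiting staggering gain is at least $3$~dB.

\section{Conclusion}

For translated cubic side lattices with averaging decoders at high rate, we have determined the least side distortions at every resolution $M\geq1$. Uniform staggering achieves them when the central cells may be unequal, and approaches them with cubic cells when $M$ is an integer and long blocks are labeled jointly. For $M>1$ it is essentially the only arrangement that does so.

When equal cells are labeled one sample at a time, a partly used shell always allows an improvement by moving the offsets. We have not determined the best offsets in that setting for general $K\geq3$ and $M\geq3$. The example with $M=12$ shows that completing a shell does not guarantee global optimality.

\appendices

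\section{Proof of Lemma \ref{lem:convex}}\label{app:convex}

\begin{IEEEproof}
We show that $S$ has a negative Schwarzian derivative, and then use this to bound $h''$.

\emph{Step 1: moment inequalities.} Let $n$ be a random variable on $\{0,1,\ldots\}$ with probabilities $\varpi_n$ proportional to $e^{-\gamma n^2+cn}$, where $c\in\R$. Put $\beta_r=\E\binom nr$. We claim that
\begin{equation}\label{eq:keilson}
\beta_2\leq\beta_1^2,\qquad \beta_1\beta_3\leq\beta_2^2,\qquad \beta_3\leq\beta_1\beta_2 .
\end{equation}
Such inequalities are known for log-concave distributions \cite{Keilson}, and we include a short proof for this case. Fix $r\in\{1,2\}$. For $d>0$ and $0<\rho<1$, the sequence $d\rho^n$ has $j$th binomial moment $d\rho^j/(1-\rho)^{j+1}$. Choose $d$ and $\rho$ so that these moments equal $\beta_{r-1}$ and $\beta_r$ for $j=r-1$ and $j=r$. The next moment is then $\beta_r^2/\beta_{r-1}$. We have $\log(d\rho^n/\varpi_n)=\gamma R(n)$ for a monic quadratic $R$, so
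\[
\sum_{n\geq0}(d\rho^n-\varpi_n)\binom n{r-1}R(n)\geq0 .
\]
The polynomial $\binom n{r-1}R(n)$ equals $r(r+1)\binom n{r+1}$ plus a linear combination of $\binom nr$ and $\binom n{r-1}$. Hence $\beta_{r+1}\leq\beta_r^2/\beta_{r-1}$. This proves the first two inequalities in \eqref{eq:keilson}, which imply the third.

Let $m$ and $k$ be the mean and the third cumulant of $n+\frac12$, and let $a$ be its variance plus $\frac14$. Then
\begin{gather*}
m=\beta_1+\tfrac12,\qquad a=2\beta_2+\beta_1-\beta_1^2+\tfrac14,\\
k=6\beta_3+6\beta_2+\beta_1-6\beta_1\beta_2-3\beta_1^2+2\beta_1^3 .
\end{gather*}
Expanding gives the identities
\begin{align*}
m^2-a&=2(\beta_1^2-\beta_2),\\
3a^2+m^4-m^2-2mk&=12(\beta_2^2-\beta_1\beta_3)+6(\beta_1\beta_2-\beta_3)+3(\beta_1^2-\beta_2).
\end{align*}
By \eqref{eq:keilson},
\begin{equation}\label{eq:cumulants}
0<a\leq m^2,\qquad 2k\leq\frac{3a^2}m+m^3-m .
\end{equation}

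\emph{Step 2: the Schwarzian derivative.} Put $\xi=2\gamma x$ and $\varphi(\xi)=\log\bigl(G(x)/G(-x)\bigr)$, so that $S=e^\varphi/(1+e^\varphi)$. Let $m_\pm,a_\pm,k_\pm$ be the quantities of Step 1 for the weights $e^{-\gamma(n+1/2)^2\pm(n+1/2)\xi}$. Then
\[
\varphi'=\mu:=m_++m_-\geq1,\qquad \varphi''=a_+-a_-,\qquad \varphi'''=k_++k_- .
\]
The Schwarzian derivative is $\{S,\xi\}=S'''/S'-\frac32(S''/S')^2$, with derivatives taken in $\xi$. It is unchanged by M\"obius transformations of $S$, so it equals
\[
\{e^\varphi,\xi\}=\frac{\varphi'''}{\varphi'}-\frac32\Bigl(\frac{\varphi''}{\varphi'}\Bigr)^2-\frac12(\varphi')^2 .
\]
The second inequality in \eqref{eq:cumulants} gives
\begin{align*}
2\mu^2\{S,\xi\}&=2\mu(k_++k_-)-3(a_+-a_-)^2-\mu^4\\
&\leq\frac{3(a_+m_-+a_-m_+)^2}{m_+m_-}-3\mu^2m_+m_--\mu^2 .
\end{align*}
By the first inequality in \eqref{eq:cumulants}, $0<a_+m_-+a_-m_+\leq\mu\,m_+m_-$. Thus $\{S,\xi\}\leq-\frac12$, and the Schwarzian derivative in $x$ is negative as well.

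Let $f=dS/dx=2\gamma\mu S(1-S)>0$. Since $(f^{-1/2})''=-\frac12\{S,x\}f^{-1/2}$, the function $f^{-1/2}$ is strictly convex. For $u>0$, let $\ell$ be its chord over $[x-u,x]$. Then
\begin{equation}\label{eq:cross}
S(x)-S(x-u)>\int_{x-u}^x\ell^{-2}=u\sqrt{f(x)f(x-u)} .
\end{equation}

\emph{Step 3: convexity.} The function $G(x)+G(-x)$ is positive and periodic. Hence $S(1-S)$ lies between two positive constant multiples of $e^{-\gamma(|x|+1/2)^2}$. Together with $f>0$ and $S(-x)=1-S(x)$, this proves the first assertion of the lemma.

Also $1\leq\mu=O(1+|x|)$. It follows that $f$ has Gaussian decay, and that $|\log(S(x)-S(x-u))|=O(1+x^2)$ locally uniformly in $u>0$. Dominated convergence, with $\psi(w)\leq\sqrt w$, shows that $h$ is finite and continuous on $[0,\infty)$. The same estimates and \eqref{eq:cross} justify differentiating twice under the integral for $u>0$. After a shift of the integration variable, we obtain
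\begin{align*}
h'(u)&=-1-\int_\R f(x)\log\bigl(S(x)-S(x-u)\bigr)\,dx,\\
h''(u)&=-\int_\R\frac{f(x)f(x-u)}{S(x)-S(x-u)}\,dx>-\frac1{u^2}\int_\R\bigl(S(x)-S(x-u)\bigr)\,dx=-\frac1u .
\end{align*}
Therefore $h(u)+u\log u$ is strictly convex.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:scalar}(c) for $M=2$}\label{app:two}

\begin{IEEEproof}
Uniform staggering uses the sizes $0$ and $1$, so it has $D_{(K,1)}=K^2/12+1$ and $W=1/12$. By \eqref{eq:decomp} and \eqref{eq:W}, it suffices to prove $D_{(K,1)}\geq K^2/12+1$ for all offsets and labelings.

Call two labels \emph{incomparable} if each exceeds the other in some component. Let $I$ be the number of unordered incomparable pairs of labels, counted modulo common shifts in $P\Z$. We show that
\begin{equation}\label{eq:two}
D_{(K,1)}\geq\frac{K^2}{12}+\frac I{2P}\qquad\text{and}\qquad I\geq2P .
\end{equation}

For each midpoint $s$ of two consecutive points of $\mathcal A_i$, let $E_{i,s}$ be the set of $x$ for which $s$ lies between $x$ and $\alpha_i(x)$. This set is bounded. Moving a side point one step away from $x$, across $s$, raises its squared error by $2K|x-s|$. Rounding to the nearest side point has distortion $K^2/12$. Hence
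\[
D_{(K,1)}=\frac{K^2}{12}+\frac2P\sum_i\ \sum_{s\bmod P}\ \int_{E_{i,s}}|x-s|\,dx .
\]
Let $u$ and $v$ be the measures of the parts of $E_{i,s}$ to the left and to the right of $s$. Consider the set of pairs $x<x'$ with $\alpha_i(x)>s>\alpha_i(x')$. Split it according to whether both points lie left of $s$, both lie right of $s$, or one lies on each side. This shows that its area is
\[
\int_{E_{i,s}}|x-s|\,dx-\frac{u^2}2-\frac{v^2}2+uv\ \leq\ \int_{E_{i,s}}|x-s|\,dx .
\]
Two cells with incomparable labels contribute a square of area $1/4$ to at least one such set. This proves the first inequality in \eqref{eq:two}.

Let $N_z$ be the number of labels with centroid $z$. Then $\sum_{z\bmod P}N_z=2P$. Let $I_z$ be the number of incomparable pairs with centroids $z$ and $z+1$. Distinct labels with the same centroid are incomparable. Hence
\[
I\geq\sum_{z\bmod P}\Bigl(\binom{N_z}2+I_z\Bigr)=2P+\sum_{z\bmod P}(r_z+I_z),\qquad r_z=\binom{N_z}2-3N_z+4 .
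\]
It remains to show that the last sum is nonnegative. Comparable labels with adjacent centroids differ by $K$ in exactly one component. This has two consequences.
\begin{enumerate}
\item[(i)] If $N_z,N_{z+1}\geq2$, then $I_z\geq N_z+N_{z+1}-3$. Indeed, two labels at $z$ lie below at most one common label at $z+1$, namely their componentwise maximum. So any two labels at $z$ and any two at $z+1$ include an incomparable pair with different centroids. If either centroid has more than two labels, delete one of its labels that lies in such a pair, and use induction.
\item[(ii)] If $N_{z-1}=N_{z+1}=1$, then $I_{z-1}+I_z\geq N_z-2$. Indeed, at most two labels at $z$ lie between the two given labels.
\end{enumerate}

Call $z$ \emph{heavy} if $N_z\geq2$, and \emph{light} otherwise. We redistribute the terms of the sum. A light $z$ has $r_z=1$ if $N_z=1$ and $r_z=4$ if $N_z=0$. It gives $r_z/2$ to each heavy neighbor. If $z$ and $z+1$ are both heavy, they receive $N_z-\frac32$ and $N_{z+1}-\frac32$, respectively, out of $I_z$. This is possible by (i). If only one of them is heavy, it receives all of $I_z$.

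A heavy $z$ thus receives at least $\frac12$ from each side. If it has a heavy neighbor, it receives at least $N_z-1$ in total. By (ii), the same holds if both neighbors have exactly one label. In these cases its new value is at least
\[
r_z+N_z-1=\binom{N_z-2}2\geq0 .
\]
In the remaining case, one neighbor has no label and gives $2$. The new value is then at least $r_z+2=(N_z-3)(N_z-4)/2\geq0$. All terms are now nonnegative, which proves $I\geq2P$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{V93} V.~A. Vaishampayan, ``Design of multiple description scalar quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~821--834, 1993.

\bibitem{VSS} V.~A. Vaishampayan, N.~J.~A. Sloane, and S.~D. Servetto, ``Multiple-description vector quantization with lattice codebooks: Design and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~5, pp.~1718--1734, 2001.

\bibitem{OJH} J.~{\O}stergaard, J.~Jensen, and R.~Heusdens, ``$n$-channel entropy-constrained multiple-description lattice vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, pp.~1956--1973, 2006.

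\bibitem{HW} X.~Huang and X.~Wu, ``Optimal design of multiple description lattice vector quantizers,'' arXiv:cs/0609123, 2006.

\bibitem{GD} Z.~Gao and S.~Dumitrescu, ``Flexible symmetric multiple description lattice vector quantizer with $L\geq3$ descriptions,'' \emph{IEEE Trans. Commun.}, vol.~62, 2014.

\bibitem{FZ} Y.~Frank-Dayan and R.~Zamir, ``Dithered lattice-based quantizers for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~1, pp.~192--204, 2002.

\bibitem{TH05} C.~Tian and S.~S. Hemami, ``A new class of multiple description scalar quantizer and its application to image coding,'' \emph{IEEE Signal Process. Lett.}, vol.~12, no.~4, pp.~329--332, 2005.

\bibitem{Meng} L.~Meng, J.~Liang, U.~Samarawickrama, Y.~Zhao, H.~Bai, and A.~Kaup, ``Multiple description coding with randomly and uniformly offset quantizers,'' \emph{IEEE Trans. Image Process.}, vol.~23, no.~2, pp.~582--595, 2014.

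\bibitem{ZKK} G.~Zhang, J.~Klejsa, and W.~B. Kleijn, ``Optimal index assignment for multiple description scalar quantization,'' arXiv:1109.2543, 2011. Journal version: ``Optimal index assignment for multiple description scalar quantization with translated lattice codebooks,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~8, pp.~4444--4451, 2012.

\bibitem{Goyal} V.~K. Goyal, ``Scalar quantization with random thresholds,'' arXiv:1105.2062, 2011.

\bibitem{Kly} A.~A. Klyachko, ``Modular forms and representations of symmetric groups,'' \emph{J. Soviet Math.}, vol.~26, pp.~1879--1887, 1984.

\bibitem{GKS} F.~Garvan, D.~Kim, and D.~Stanton, ``Cranks and $t$-cores,'' \emph{Invent. Math.}, vol.~101, pp.~1--17, 1990.

\bibitem{Keilson} J.~Keilson, ``A threshold for log-concavity for probability generating functions and associated moment inequalities,'' \emph{Ann. Math. Statist.}, vol.~43, pp.~1702--1708, 1972.

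\bibitem{MS} W.~de~Melo and S.~van~Strien, \emph{One-Dimensional Dynamics}. Berlin: Springer, 1993.

\bibitem{TH04} C.~Tian and S.~S. Hemami, ``Universal multiple description scalar quantization: Analysis and design,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~9, pp.~2089--2102, 2004.

\bibitem{ST} N.~J.~A. Sloane and B.~K. Teo, ``Theta series and magic numbers for close-packed spherical clusters,'' \emph{J. Chem. Phys.}, vol.~83, pp.~6520--6534, 1985.

\bibitem{Bernays} P.~Bernays, ``\"Uber die Darstellung von positiven, ganzen Zahlen durch die primitiven, bin\"aren quadratischen Formen einer nicht-quadratischen Diskriminante,'' Dissertation, Univ. G\"ottingen, 1912.

\end{thebibliography}

\end{document}
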